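# Information hidden in the random phase of polymer replication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the template copying ensemble, a polymer drawn from the random phase carries no extensive information about its template. We ask how much the entire steady-state population carries. For chains of length $L\to\infty$, with alphabet size, specificity and rate prefactors fixed, we determine this mutual information up to $o(L)$ for every template distribution. When templates are uniform and templated copies are numerous, it equals the free energy stored in the population until it reaches the entropy of the template. The resulting fuel threshold has three branches, and it lies strictly below the accurate-random boundary whenever spontaneous polymers are exponentially abundant. Above it the template can be read exactly, and below it the information tends to zero. The least fuel consumption per copy lifetime that permits exact readout is an explicit multiple of $L\log L$ if the assembly energy exceeds the entropy of copying errors. It is exponential in $L$ if the assembly energy is smaller. At fixed positive assembly energy and large specificity $a$, the cheapest alphabet has $e^{a/2+o(a)}$ letters.

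## 1 Introduction

A template that is copied while its products decay maintains a population of polymers. The information in this population can be very different from the information in a typical member, because a small minority of related sequences may be recognizable among many unrelated ones.

The template copying ensemble of Genthon, Modes, Jülicher and Grill [1] is a natural setting for this distinction. Its parameters are the number of monomer types $m$, the specificity $a$, and the per-monomer free energies of assembly, $\Delta\mu_r$, and of the fuel, $\Delta\mu_F$. Hernández [2] treated it as a channel whose output is one sampled copy. That channel has positive information per monomer when

$$\Delta\mu_F>\max(\log m,\Delta\mu_r)-\log[1+(m-1)e^{-a}],$$

and at large $a$ its information-to-energy ratio peaks near $m=e^{\Delta\mu_r}$. The network bounds of Qureshi, Poulton and Ouldridge [3] and the recent efficiency analysis of Genthon et al. [4] also measure information through the distribution of one sampled product. Accordingly, [1,4] describe the random phase as transmitting no useful information.

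Here we take the output to be the full list of copy numbers at one instant. This gives three results for long chains.

First, we obtain the mutual information up to $o(L)$ for any template distribution, including inside the critical windows (Eq. (8)). It depends on a competition between the free energy stored per templated copy and the information those copies would give if they were labeled.

Second, we find the fuel threshold for reading the template (Eq. (22)). It is strictly below the single-copy threshold whenever $\Delta\mu_r<\log m$. For small enough $\Delta\mu_r$, every fixed positive drive suffices.

Third, we find the least fuel consumption that permits exact readout of a uniform template (Eqs. (25) and (26)). It changes from exponential to nearly linear in $L$ when $\Delta\mu_r$ passes the entropy of copying errors, which is less than $\log m$. At fixed $\Delta\mu_r>0$ and large $a$, the optimal alphabet satisfies $\log m^*\sim a/2$.

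The closest mathematical work concerns sparse mixtures. For testing one *known* template against equilibrium, our three-branch exponent is a Hamming-space version of the detection boundary of Ingster [5] and Donoho and Jin [6], whose general theory is given in [7,8]. Our problem is to identify one of $m^L$ correlated candidates and to quantify partial knowledge of it. On part of the boundary we find an all-or-nothing transition, of the kind established for Gaussian models in [9,10]. On the rest we find a Poisson average of multiple-copy informations. Such averages occur in DNA storage [11], and here their terms are capped by the spontaneous background.

## 2 Joint distribution of templates and populations

We set $k_BT=1$ and use natural logarithms. Templates $t$ and polymers $s$ are words of length $L$ over $m\ge2$ letters, at Hamming distance $q=q(s,t)$. The templated pathway assembles $s$ at rate $k_0e^{-aq}e^{L(\Delta\mu_F-\Delta\mu_r)}$ and removes each molecule at rate $k_0e^{-aq}$. The corresponding spontaneous rates are $k_re^{-L\Delta\mu_r}$ and $k_r$. In the steady state, the copy numbers $\mathbf N=(N_s)$ are independent Poisson variables [1], with means

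$$\lambda_q=b(1+u_q),\qquad u_q=Ug_q,\qquad g_q=\frac{\kappa}{\kappa+e^{aq}},\tag{1}$$

where $b=e^{-L\Delta\mu_r}$, $U=e^{L\Delta\mu_F}-1$ and $\kappa=k_0/k_r$. We write $u_s(t)=u_{q(s,t)}$ and denote the law of $\mathbf N$ by $P_t$. The template $T$ has distribution $p(t)$.

Throughout, $m$, $a\in(0,\infty)$ and $\kappa>0$ are fixed as $L\to\infty$. The quantities $b>0$, $U>0$ and $p$ may depend on $L$, subject only to $|\log U|=O(L)$. This includes every fixed $\Delta\mu_r$ and $\Delta\mu_F>0$. We abbreviate "with probability tending to one" as w.h.p., and write $o_P(L)$ for a variable whose ratio to $L$ tends to zero in probability.

**Copies and background.** By Eq. (1), the population is the sum of two independent parts. The *background* has Poisson mean $b$ at every sequence. The *templated copies* $Y=(S_1,\dots,S_K)$ number $K\sim\mathrm{Poisson}(c)$, where $c=b\sum_su_s(t)$ does not depend on $t$. Given $t$, they are independent, with law $W'(s|t)\propto g_q$. The observer cannot see which part a polymer belongs to.

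With $H(x)$ the binary entropy, define

$$\psi(\theta)=\log[1+(m-1)e^{-\theta a}],\qquad x_{\theta a}=1-e^{-\psi(\theta)},\qquad h(x)=H(x)+x\log(m-1).\tag{2}$$

Then $\psi'(\theta)=-ax_{\theta a}$ and $h(x_{\theta a})=\psi(\theta)+\theta ax_{\theta a}$. As in [1,2], $x_a$ is the accurate error fraction and $x_r=1-1/m$ is the random one. The shell at distance $q$ contains $\Omega_q=\binom Lq(m-1)^q=e^{Lh(q/L)+o(L)}$ sequences.

An *ideal copy* has law $W(s|t)=e^{-aq-L\psi(1)}$. It has independent errors of probability $x_a$, and entropy $h(x_a)$ per monomer. Since $g_q=\kappa e^{-aq}(1-g_q)$,

$$\frac{W'}{W}=\frac{1-g_q}{1-\eta},\qquad \eta=\mathbb E_Wg_q\le\kappa e^{-L[\psi(1)-\psi(2)]}.$$

Thus $W$ and $W'$ agree within a factor $1+\kappa$, and within $\eta$ in total variation. In statements that hold w.h.p., we may treat polynomially many templated copies as ideal.

Among $k$ ideal copies, let $\Lambda$ be the lead of the correct letter over a given wrong letter at a given position. Markov's inequality for $e^{-a\Lambda/2}$ gives

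$$\Pr(\Lambda\le n)\le e^{an/2-kB},\qquad B=\log\frac{1+(m-1)e^{-a}}{2e^{-a/2}+(m-2)e^{-a}}>0.\tag{3}$$

**Stored free energy and fuel.** Let $Q$ be the equilibrium law, which has background only. The log-likelihood ratio $\ell_t=\log(P_t/Q)$ and its mean under $P_t$ are

$$\ell_t=\sum_sN_s\log[1+u_s(t)]-c,\qquad \mathcal F=D(P_t\|Q)=b\sum_s\phi(u_s),\tag{4}$$

where $\phi(u)=(1+u)\log(1+u)-u$. The quantity $\mathcal F$ is the nonequilibrium free energy of the population.

The net flux around the assembly-disassembly cycles is $k_r\sum_s(\lambda_{q(s,t)}-b)=k_rc$, and each cycle consumes $L\Delta\mu_F$. The fuel used in one copy lifetime $1/k_r$ is therefore $E_{\rm pop}=cL\Delta\mu_F=c\log(1+U)$. Since $I(T;\mathbf N)=\mathcal F-D(P_{\mathbf N}\|Q)$ and $\phi(u)\le u\log(1+u)$,

$$I(T;\mathbf N)\le\mathcal F\le E_{\rm pop}.\tag{5}$$

A related bound for the single-copy entropy is derived in [4].

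**Long-chain exponents.** Suppose $L^{-1}\log U\to f\in\mathbb R$. For a fixed positive drive, $f=\Delta\mu_F$. We claim that

$$\frac1L\log\frac cb\to f+\psi(1),\qquad \frac{\mathcal F}{cL}\to d:=\max(f-ax_a,0),\qquad \frac1L\log\frac{\mathcal F}b\to G(f),\tag{6}$$

where

$$G(f)=\min_{1\le\theta\le2}[\theta f+\psi(\theta)]=\begin{cases}f+\psi(1),&f\ge ax_a,\\ h(f/a),&ax_{2a}\le f\le ax_a,\\ 2f+\psi(2),&f\le ax_{2a}.\end{cases}\tag{7}$$

The first limit follows from $c=bU\kappa(1-\eta)e^{L\psi(1)}$. For the second, $\mathcal F/c$ is the $W'$-average of $\phi(u)/u$, which lies between $\log(1+u)-1$ and $\log(1+u)$. Under $W'$ we have $q/L\to x_a$ in probability, so bounded convergence applies.

For the third, put $\mathcal H=b\sum_s\min(u_s,u_s^2)$. The inequalities $u^2/(2+2u/3)\le\phi(u)\le u\log(1+u)$ give

$$\tfrac38\mathcal H\le\mathcal F\le[1+\log(1+U)]\mathcal H,$$

so $\mathcal F/b$ and $\mathcal H/b$ have the same exponent. For $\theta\in[1,2]$ we have $\mathcal H/b\le\sum_su_s^\theta\le(\kappa U)^\theta e^{L\psi(\theta)}$, which is the upper bound. In the three cases of Eq. (7), the single shell at error fraction $x_a$, $f/a$ or $x_{2a}$, respectively, gives the matching lower bound.

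## 3 Mutual information in the population

For an observation $X$, let $\imath(T;X)=\log[p(T|X)/p(T)]$ be the information density, whose mean is $I(T;X)$. Under the assumptions of Section 2, we will prove that for every template distribution

$$\boxed{\ \imath(T;\mathbf N)=\min\Big\{K\,\frac{\mathcal F}{c},\ \imath(T;Y)\Big\}+o_P(L),\ }\tag{8}$$

and that the remainder has mean absolute value $o(L)$. Each templated copy thus contributes its share $\mathcal F/c$ of the free energy, until the total reaches what the copies would reveal with the background removed.

Two special cases will be useful. Let $I_k$ be the information between one uniform monomer and $k$ ideal copies of it, so that $I_0=0$, $I_1=\log m-h(x_a)$ and $I_k\to\log m$. For uniform templates,

$$\frac{I(T;\mathbf N)}L=\sum_{k\ge0}e^{-c}\frac{c^k}{k!}\min\Big\{\frac{k\mathcal F}{cL},I_k\Big\}+o(1).\tag{9}$$

This is also the capacity per monomer, because mutual information is concave in $p$ and invariant under translations of $\mathbb Z_m^L$. For arbitrary $p$ and $c\to\infty$,

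$$I(T;\mathbf N)=\mathbb E\min\{\mathcal F,-\log p(T)\}+o(L).\tag{10}$$

**General bounds.** We use a standard information-spectrum argument [12]: a nonnegative variable of mean at most one exceeds $e^y$ with probability at most $e^{-y}$. This applies to

$$e^{-\imath(T;X)},\qquad \frac{m^{-L}}{p(T)},\qquad e^{\imath(T;\mathbf N)-\ell_T}=\frac{Q(\mathbf N)}{P_{\mathbf N}(\mathbf N)},\qquad \frac{p(T|\mathbf N)}{p(T|Y)}.$$

For the last variable, note that $T$ has law $p(\cdot|Y)$ given $(Y,\mathbf N)$. Since $\imath(T;X)\le-\log p(T)$, the first two show that all information densities divided by $L$ are uniformly integrable. It is therefore enough to prove Eq. (8) in probability. We also obtain

$$-o_P(L)\le\imath(T;\mathbf N)\le\min\{\ell_T,\imath(T;Y)\}+o_P(L).\tag{11}$$

For a lower bound, let $\mathcal L$ be a list of candidate templates determined by $\mathbf N$, with prior mass $p(\mathcal L)$. Conditioning on $\mathbf N$ shows that $\mathbf 1\{T\in\mathcal L\}e^{-\imath(T;\mathbf N)}/p(\mathcal L)$ has mean at most one. Hence, w.h.p. and simultaneously for any polynomial number of lists,

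$$T\in\mathcal L\quad\Longrightarrow\quad\imath(T;\mathbf N)\ge-\log p(\mathcal L)-\sqrt L.\tag{12}$$

Finally, a plurality vote among the first $k$ templated copies misses a given letter with probability at most $(m-1)e^{-kB}+\Pr(K<k)+o(1)$. By Fano's inequality at each position, $\limsup H(T|Y)/L$ is arbitrarily small when $\liminf c$ is large enough. The nonnegative variable $-\log p(T)-\imath(T;Y)$ has mean $H(T|Y)$, so it is $o_P(L)$ when $c\to\infty$.

This shows that Eq. (8) implies Eq. (10), and also Eq. (9) when $c\to\infty$. For bounded $c$, Eq. (9) follows from Eq. (8) by the law of large numbers over positions.

By passing to subsequences, we may assume that $f$ exists and that each of $c$ and $\mathcal F/L$ is either bounded or tends to infinity. There are three cases.

**Weak individual evidence: $\mathcal F=O(L)$ and $f\le ax_a$.** Let $\chi$ be smooth on $[1,2]$ and positive on $(1,2]$, with $\chi(1)=0$ and $\chi'(1)>0$. Then some $\theta\in(1,2]$ satisfies $\theta f+\psi(\theta)-\chi(\theta)<G(f)$. If the minimizer in Eq. (7) exceeds 1, we can use it. Otherwise we take $\theta$ just above 1, since the derivative at 1 is $f-ax_a-\chi'(1)<0$. By Eq. (6), $be^{LG(f)}\le e^{o(L)}$. Hence there is $\gamma>0$, depending on $\chi$, such that for large $L$

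$$b(\kappa U)^\theta e^{L[\psi(\theta)-\chi(\theta)]}\le e^{-\gamma L}.\tag{13}$$

Fix $\epsilon>0$, put $M=e^{\epsilon L}$, and truncate the likelihood:

$$v_s(t)=u_s(t)\mathbf 1\{u_s(t)\le M\},\qquad \tilde\ell_t=\sum_s\big(N_s\log[1+v_s(t)]-bv_s(t)\big).$$

With $\chi(\theta)=\epsilon(\theta-1)$, Eq. (13) shows that $b\sum_{u_s>M}u_s\le bM^{1-\theta}\sum_su_s^\theta$ is exponentially small. Under $P_t$, the discarded sequences are therefore unoccupied w.h.p. It follows that $\tilde\ell_t=\ell_t+o(1)$ w.h.p., and that $\mathbb E_t\tilde\ell_t=b\sum_s\phi(v_s)=\mathcal F-o(1)$. Moreover,

$$\operatorname{Var}_t\tilde\ell_t=b\sum_s(1+v_s)\log^2(1+v_s)\le[2+\log(1+M)]\mathcal F.$$

With $y=\log(1+v)$, the termwise inequality here is $(y-2)e^y+y+2\ge0$, which follows by differentiation. By Chebyshev's inequality, $\limsup P_t(|\ell_t-\mathcal F|>\delta L)=O(\epsilon/\delta^2)$ for each $\delta>0$. Since $\ell_t$ does not depend on $\epsilon$, we conclude that $\ell_T=\mathcal F+o_P(L)$. The same then holds for $\tilde\ell_T$, for every fixed $\epsilon$.

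Now consider a wrong candidate $t'$. The Poisson generating function and the bound $v\le Mu^{\theta-1}$, valid for $\theta\in[1,2]$, give

$$\log\mathbb E_te^{\tilde\ell_{t'}}=b\sum_su_s(t)v_s(t')\le Mb(\kappa U)^\theta e^{L\psi(\theta)}\rho_\theta^{\,q(t,t')},\tag{14}$$

where

$$\rho_\theta=1-(1-e^{-a})(1-e^{-(\theta-1)a})e^{-\psi(\theta)}.$$

Indeed, after using $u_q\le\kappa Ue^{-aq}$ the sum factorizes. A position where $t$ and $t'$ agree contributes $e^{\psi(\theta)}$. One where they differ contributes $e^{-a}+e^{-(\theta-1)a}+(m-2)e^{-\theta a}=\rho_\theta e^{\psi(\theta)}$.

Fix $0<\delta<x_r$ and apply Eq. (13) with $\chi=-\delta\log\rho_\theta$. The resulting $\gamma$ does not depend on $\epsilon$, so we may choose $\epsilon<\gamma$. For $q(t,t')\ge\delta L$, the right side of Eq. (14) then tends to zero, and Markov's inequality gives

$$P_t(\tilde\ell_{t'}\ge\mathcal F-\delta L)\le2e^{\delta L-\mathcal F}.\tag{15}$$

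For integers $0\le j\le2L\log m$, define

$$\mathcal L_j=\{t':p(t')\le e^{-j},\ \tilde\ell_{t'}\ge\mathcal F-\delta L\}.$$

W.h.p., $J=\lfloor-\log p(T)\rfloor$ lies in this range and $T\in\mathcal L_J$. At most $e^{Lh(\delta)}$ candidates lie within distance $\delta L$ of $T$, so

$$\mathbb E[p(\mathcal L_J)\mid T]\le e^{Lh(\delta)-J}+2e^{\delta L-\mathcal F}.$$

Apply Markov's inequality and Eq. (12), and let $\delta\to0$. Together with Eq. (11), this gives

$$\imath(T;\mathbf N)=\min\{\mathcal F,-\log p(T)\}+o_P(L).$$

If $c\to\infty$, this is Eq. (8), since $K/c\to1$ in probability. If $c$ is bounded, both sides of Eq. (8) are $o_P(L)$, because $d=0$.

**Strong individual evidence: $\mathcal F=O(L)$ and $f>ax_a$.** Now $d>0$, so $c$ is bounded and $K$ is bounded in probability. Each templated copy adds $dL+o_P(L)$ to $\ell_T$. The background adds a nonnegative amount of mean $b\sum_s\log(1+u_s)\le c$. Thus $\ell_T=KdL+o_P(L)$, and Eq. (11) gives the upper bound in Eq. (8).

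For the lower bound it suffices to consider each fixed value $K=k\ge1$, with ideal copies. For $A\subseteq[k]=\{1,\dots,k\}$, put

$$\imath_A=\log\frac{\prod_{i\in A}W(S_i|T)}{P(S_A)},\qquad P(S_A)=\sum_tp(t)\prod_{i\in A}W(S_i|t).$$

Then $|\imath_{[k]}-\imath(T;Y)|\le2k\log(1+\kappa)$.

Fix $\delta>0$, and call the sequences within distance $(x_a+\delta)L$ of $t$ the *ball* of $t$. Its size is at most $\sum_se^{a[(x_a+\delta)L-q(s,t)]}=e^{L[h(x_a)+a\delta]}$. By Eq. (6), the mean number $\mu$ of background polymers in it satisfies

$$\mu\le c\,e^{-L(d-a\delta)+o(L)}.\tag{16}$$

Let $\mathcal L^{(k)}$ list the candidates whose balls contain at least $k$ polymers, counted with multiplicity. W.h.p. every $q(S_i,T)$ is within $\delta L$ of $x_aL$, and then $T\in\mathcal L^{(k)}$.

On this event, any $t$ whose ball contains $S_i$ has $W(S_i|t)\ge e^{-2a\delta L}W(S_i|T)$. The candidates whose balls contain exactly the copies indexed by $A$ therefore have prior mass at most $e^{-\imath_A+2a\delta L|A|}$. Such a candidate needs $k-|A|$ background polymers to enter the list, which has probability at most $\mu^{k-|A|}$. Consequently,

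$$\mathbb E[p(\mathcal L^{(k)})\mid T,Y]\le\sum_{A\subseteq[k]}\exp\big[-\imath_A-(k-|A|)dL+2ak\delta L+o(L)\big].\tag{17}$$

It remains to show that $A=\varnothing$ or $A=[k]$ dominates. Changing one letter of one copy changes $\imath_A$ by at most $2a$. The letters are independent given $T$, so the Efron–Stein inequality bounds the conditional variance by $O(L)$. Hence $\imath_A=\Phi_{|A|}(T)+o_P(L)$, where $\Phi_j(T)$ is the conditional mean for any set of size $j$, and $\Phi_0=0$.

For $1\le j<k$, the variable

$$\frac{P(S_1,\dots,S_j)\,P(S_2,\dots,S_{j+1})}{P(S_1,\dots,S_{j+1})\,P(S_2,\dots,S_j)}$$

has mean one, and its logarithm is $\Phi_{j+1}+\Phi_{j-1}-2\Phi_j+o_P(L)$. So $\Phi_j$ is concave in $j$ up to $o_P(L)$, which implies $\imath_A\ge(|A|/k)\,\imath_{[k]}-o_P(L)$. Therefore

$$\imath_A+(k-|A|)dL\ge\min\{kdL,\imath_{[k]}\}-o_P(L).\tag{18}$$

Insert this in Eq. (17), apply Markov's inequality and Eq. (12), and let $\delta\to0$. This proves Eq. (8) in the second case.

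**Excess free energy: $\mathcal F/L\to\infty$.** By Eq. (5), $c\to\infty$, so the right side of Eq. (8) is $-\log p(T)+o_P(L)$. We must show that $H(T|\mathbf N)=o(L)$.

Keeping each polymer independently with a common probability multiplies $b$, $c$ and $\mathcal F$ by that probability. Thin the population in this way until $\mathcal F'=CL$, with $C>4\log m$ fixed. By Eq. (5), $c'$ is at least a constant times $C$. The two preceding cases apply to the thinned population and give

$$\begin{aligned}H(T|\mathbf N)\le H(T|\mathbf N')&\le H(T|Y')+\mathbb E\max\{-\log p(T)-CLK'/c',\,0\}+o(L)\\&\le H(T|Y')+L\log m\,\Pr(K'<c'/2)+o(L).\end{aligned}$$

Divide by $L$, and let first $L$ and then $C$ tend to infinity. This completes the proof of Eq. (8).

## 4 Phase diagram and the cost of exact readout

Information $L\log m-o(L)$ still allows some letters to be wrong, so exact readout needs a further estimate. For any nonincreasing profile $\lambda_q$, define

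$$\mathcal R=\sum_{q=0}^{L-1}\binom{L-1}q(m-1)^q\Delta_q^2,\qquad \Delta_q=\sqrt{\lambda_q}-\sqrt{\lambda_{q+1}}.\tag{19}$$

For all $t'\ne t$ we have

$$P_t\big(P_{t'}(\mathbf N)\ge P_t(\mathbf N)\big)\le\sum_{\mathbf N}\sqrt{P_tP_{t'}}=\exp\Big[-\frac12\sum_s\big(\sqrt{\lambda_{q(s,t)}}-\sqrt{\lambda_{q(s,t')}}\big)^2\Big]\le e^{-\mathcal R}.\tag{20}$$

The first step is the Bhattacharyya bound. The last uses Levenshtein's bound on intersections of Hamming balls [13], whose proof is short. Let $V_q$ be the volume of a radius-$q$ ball in length $L-1$. In length $L$ the volume is $V_q+(m-1)V_{q-1}$. At a position where $t$ and $t'$ differ, any $s$ disagrees with one of them, so their radius-$q$ balls share at most $mV_{q-1}$ points. The symmetric difference thus has at least $2(V_q-V_{q-1})=2\binom{L-1}q(m-1)^q$ points.

Now $|\sqrt{\lambda_{q(s,t)}}-\sqrt{\lambda_{q(s,t')}}|$ is the sum of $\Delta_q\ge0$ over the radii for which $s$ lies in this symmetric difference. Its square is at least the sum of the squares, which proves Eq. (20). The last step is an equality when $q(t,t')=1$.

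For the profile (1), $u_{q+1}\le\beta u_q$ with $\beta=(1+\kappa)/(e^a+\kappa)<1$. Hence $\Delta_q^2\ge b(1-\beta)^2\min(u_q,u_q^2)/8$. The weights in Eq. (19) count the sequences whose first letter is correct, and these carry at least a fraction $1/m$ of $\mathcal H$. Thus

$$\mathcal R\ge\frac{(1-\beta)^2}{8m}\,\mathcal H.\tag{21}$$

**The threshold.** For the rest of this section $\Delta\mu_r$ is fixed. The function $G$ is continuous and strictly increasing, and $G(f)=\Delta\mu_r$ has the solution

$$\boxed{\ f_c=\begin{cases}\Delta\mu_r-\psi(1),&\Delta\mu_r\ge h(x_a),\\ a\,h^{-1}(\Delta\mu_r),&h(x_{2a})\le\Delta\mu_r\le h(x_a),\\ \tfrac12[\Delta\mu_r-\psi(2)],&\Delta\mu_r\le h(x_{2a}),\end{cases}\ }\tag{22}$$

where $h$ is inverted on $[0,x_r]$. If $f<f_c$, Eqs. (5) and (6) show that $I(T;\mathbf N)$ is exponentially small. If $f>f_c$, then $\mathcal R$ is exponentially large, and maximum likelihood returns the exact template except with probability at most $m^Le^{-\mathcal R}$. For fixed positive drives, the transition is therefore at $\Delta\mu_F=f_c$.

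For $\Delta\mu_r\ge\log m$, this is the threshold of [2]. For $\Delta\mu_r<\log m$ it is strictly lower, since $f_c$ increases strictly with $\Delta\mu_r$. Between the two thresholds, a sampled polymer has vanishing information per monomer while the population determines every letter.

For example, Fig. 3a of [1] uses $m=4$, $a=3$ and $\Delta\mu_r=0.5$. Accurate copies dominate above $\Delta\mu_F\approx1.25$, whereas $f_c\approx0.36$. If $\Delta\mu_r\le\psi(2)$, then $f_c\le0$ and every fixed positive drive suffices.

**On the boundary.** Let the template be uniform. If $\Delta\mu_r>h(x_a)$, tune the drive so that $c\to c_0\in(0,\infty)$. Then $f=f_c$ and $d=\Delta\mu_r-h(x_a)$, so Eq. (9) becomes

$$\frac{I(T;\mathbf N)}L\to\sum_{k\ge0}e^{-c_0}\frac{c_0^k}{k!}\min\{k[\Delta\mu_r-h(x_a)],\,I_k\}.\tag{23}$$

For $\Delta\mu_r<\log m$, a lone copy contributes $I_1-(\log m-\Delta\mu_r)$. This is the single-copy information of [2], less the entropy of locating that copy in the background.

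If $\Delta\mu_r<h(x_a)$, tune the drive so that $\mathcal F/L\to y\in(0,\infty)$. Since $\mathcal F$ increases with $U$, this forces $f=f_c<ax_a$. Hence $d=0$ and $c\to\infty$, and

$$\frac{I(T;\mathbf N)}L\to\min\{y,\log m\}.\tag{24}$$

Although this curve is continuous, readout is all-or-nothing. For $y<\log m$, no letter can be guessed asymptotically better than chance. For $y>\log m$, all letters can be recovered w.h.p.

To prove the first statement, choose $\alpha>0$ with $(1-\alpha)\log m>y$, and let $n=\lfloor\alpha L\rfloor$. Apply Eq. (10) to the prior conditioned on its first $n$ letters. It gives $I(T;\mathbf N|T_1,\dots,T_n)=yL+o(L)$. By the chain rule, independence of the letters and symmetry,

$$n\,I(T_1;\mathbf N)\le I(T_1,\dots,T_n;\mathbf N)=o(L).$$

Thus $I(T_i;\mathbf N)\to0$ for every position $i$.

For the second statement, we first check that $\mathcal F=O(\mathcal H)$ when $f<ax_a$. Shells with $u_q\le1$ contribute at most $\mathcal H$. If other shells exist, let $q_0$ be the last one, so that $q_0\le xL$ for some fixed $x<x_a$ and all large $L$. For $q\le q_0$,

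$$\frac{\Omega_{q-1}e^{-a(q-1)}}{\Omega_qe^{-aq}}\le\sigma:=\frac{x(1-x_a)}{(1-x)x_a}<1.$$

Hence $\Omega_{q_0-j}u_{q_0-j}\le(1+\kappa)\sigma^j\Omega_{q_0}u_{q_0}$, while $u_{q_0-j}\le e^{a(j+1)}$. Summing $b\Omega_qu_q\log(1+u_q)$ over these shells gives $O(b\Omega_{q_0}u_{q_0})=O(\mathcal H)$.

By Eq. (21), it follows that $\mathcal R\ge\gamma_1L$ for some $\gamma_1>0$. Choose a small $\delta<y-\log m$ with $h(\delta)<\gamma_1$. The list $\{t':\tilde\ell_{t'}\ge\mathcal F-\delta L\}$ contains $T$ w.h.p. By Eq. (15), it w.h.p. contains no candidate at distance $\delta L$ or more from $T$. By Eq. (20), some nearer candidate is at least as likely as $T$ with probability at most $e^{Lh(\delta)-\mathcal R}\to0$. The most likely member of the list is therefore $T$ w.h.p.

**Minimum fuel consumption.** Let $E^*_{\rm pop}$ be the infimum of $E_{\rm pop}$ over all drives $\Delta\mu_F>0$ at which a uniform template can be recovered exactly with probability at least $1/2$. We will show that

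$$E^*_{\rm pop}\sim\frac{\Delta\mu_r-\psi(1)}B\,L\log L\qquad\text{if }\Delta\mu_r>h(x_a),\tag{25}$$

$$\frac1L\log E^*_{\rm pop}\to f_c+\min(f_c,0)+\psi(1)-\Delta\mu_r>0\qquad\text{if }\Delta\mu_r<h(x_a).\tag{26}$$

The quantities $c$, $\mathcal F$ and $E_{\rm pop}$ all increase with $U$. For each $\epsilon>0$, recovery succeeds at $U=e^{(f_c+\epsilon)L}$. It fails for all $U\le e^{(f_c-\epsilon)L}$, by Eq. (5) and Fano's inequality. At $U=e^{fL}$, the exponent of $c\log(1+U)$ is $f+\min(f,0)+\psi(1)-\Delta\mu_r$, which gives the limit in Eq. (26). If $f_c<0$, this limit equals $\psi(1)-\psi(2)>0$. If $0\le f_c<ax_a$, it equals $f_c+\psi(1)-G(f_c)$, which is positive because $\theta=1$ is not the minimizer in Eq. (7).

For Eq. (25), choose $U$ so that $c=\alpha\log L$. Then $f=\Delta\mu_r-\psi(1)$ and $d>0$. Also $E_{\rm pop}\sim\alpha fL\log L$, and $K/c\to1$ in probability. It remains to locate the transition at $\alpha=1/B$.

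Suppose $\alpha B>1$. Take $\delta=d/(2a)$ in Eq. (16), and fix an integer $j>2(\log m)/d$. Since $m^L\mu^j\to0$, w.h.p. every ball holds fewer than $j$ background polymers. The ball of $T$ holds all $K$ copies w.h.p. The fullest ball therefore omits fewer than $j$ copies and includes fewer than $j$ background polymers. A plurality vote within that ball returns $T$ whenever every lead among the $K$ copies exceeds $2j$. By Eq. (3), the conditional probability that some lead fails is at most $L(m-1)e^{aj-KB}+o(1)$, which tends to zero in probability.

Suppose $\alpha B<1$, and consider any drive with $c\le\alpha\log L$. Choose $\alpha<\alpha'<1/B$ and $k=\lceil\alpha'\log L\rceil$. Since $K\le k$ w.h.p., an observer given $k$ ideal copies can simulate $\mathbf N$ up to vanishing total variation. For that observer, the $L$ positions are independent decision problems.

Chernoff's theorem [14] states that the least error in deciding between two equiprobable laws $w,w'$ from $k$ independent samples is $e^{-kC+o(k)}$, where $C=-\min_{0\le z\le1}\log\sum w^zw'^{\,1-z}$. For two letters of our channel, symmetry and convexity place the minimum at $z=1/2$, so $C=B$. The error among $m$ equiprobable letters is at least $2/m$ times this binary error. The probability of exact recovery is thus at most

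$$\big(1-L^{-\alpha'B+o(1)}\big)^L+o(1)\to0.$$

This proves Eq. (25). The same lower bound holds when $\Delta\mu_r=h(x_a)$.

**The optimal alphabet.** To compare alphabets, fix the message size $\mathcal I=L\log m$. Alphabets with $h(x_a)>\Delta\mu_r$ have a cost exponential in $\mathcal I$. Those with $h(x_a)<\Delta\mu_r$, of which there are finitely many, have

$$E^*_{\rm pop}\sim\Gamma(m)\,\mathcal I\log\mathcal I,\qquad \Gamma(m)=\frac{\Delta\mu_r-\psi(1)}{B\log m}.$$

Let $m^*$ minimize $\Gamma$ among them. Having taken the long-chain limit, we now let $a\to\infty$ at fixed $\Delta\mu_r>0$.

The condition $h(x_a)\le\Delta\mu_r$ implies $x_a\le\Delta\mu_r/a$. Uniformly over such alphabets, $\psi(1)\to0$, and eventually $z=(\log m)/a\le1$. Equation (3) gives $B=\min(a/2,\,a-\log m)+O(1)$, so

$$\frac{B\log m}{a^2}=z\min(\tfrac12,1-z)+O(1/a).$$

The leading term has its unique maximum $1/4$ at $z=1/2$. The choice $m=\lceil e^{a/2}\rceil$ is allowed for large $a$, since it has $h(x_a)\le(1+a)e^{-a/2}$. Therefore

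$$\log m^*\sim\frac a2,\qquad \Gamma(m^*)\sim\frac{4\Delta\mu_r}{a^2}.\tag{27}$$

A borderline alphabet with $h(x_a)=\Delta\mu_r$ cannot change this conclusion, because the same lower bounds apply to it. In the same limit, the single-copy optimum of [2] stays near $e^{\Delta\mu_r}$.

## 5 Extensions

### 5.1 General Kinetics and Proofreading

Consider any model with independent Poisson copy numbers whose means $\lambda_q$ are nonincreasing in the Hamming distance. This includes coarse-grained proofreading schemes with such a steady state. For every $L$ and every template distribution,

$$I(T;\mathbf N)\le4mL\,\mathcal R,\qquad \Pr(\text{maximum likelihood fails})\le m^Le^{-\mathcal R}.\tag{28}$$

The second bound follows from Eq. (20). For the first, it suffices to consider the uniform prior, which maximizes the information. Independence of its letters gives $I(T;\mathbf N)\le\sum_iI(T_i;\mathbf N|T_{-i})$, where $T_{-i}$ denotes the other letters.

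Fix those other letters. Let $P_1,\dots,P_m$ be the resulting laws of $\mathbf N$, with average $\bar P$. Since $(P_j-P_k)^2\le2m\bar P(\sqrt{P_j}-\sqrt{P_k})^2$, the equality case of Eq. (20) yields

$$D(P_j\|\bar P)\le\sum_{\mathbf N}\frac{(P_j-\bar P)^2}{\bar P}\le\frac1m\sum_k\sum_{\mathbf N}\frac{(P_j-P_k)^2}{\bar P}\le4m(1-e^{-\mathcal R}).$$

This proves Eq. (28). Up to factors of order $L$ in $\mathcal R$, the ability to resolve one point mutation thus decides whether the population reveals everything or nothing.

As an example, take the rates of [4], in which $e^{-aq}$ is replaced by $e^{-a\max(q-x_0L,0)}$. Fix $\Delta\mu_r$, $\Delta\mu_F>0$ and $x_r<x_0<1$, so that a typical polymer has the random error fraction $x_r$. Here $\Delta_q=0$ for $q+1\le x_0L$, and $\Delta_q^2\le bU$ for all $q$. At $q=\lceil x_0L\rceil$, $\Delta_q^2$ is at least a constant times $bU$. Because $h$ decreases beyond $x_r$,

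$$\frac1L\log\mathcal R\to\Delta\mu_F-\Delta\mu_r+h(x_0).$$

The template is exactly readable when this number is positive, and the information vanishes when it is negative. In this regime the signal is a shortage of the sequences farthest from the template.

### 5.2 Partial Readout and Memory

Return to the profile (1), with fixed energies in the random phase and $\Delta\mu_F>0$. Suppose each polymer is sequenced independently, with a probability chosen to give $e^{\nu L}$ reads on average. This replaces $b$ by $e^{L(\nu-\log m)+o(L)}$. By Eqs. (5), (6), (20) and (21), exact readout succeeds for $\nu>\log m-G(\Delta\mu_F)$, and the information vanishes when the inequality is reversed.

Suppose instead that the template is removed from a steady state with fixed $\Delta\mu_F>\max(f_c,0)$. The background stays stationary and the templated copies decay at rate $k_r$. After a time $\tau$, Eq. (1) holds with $U$ replaced by $Ue^{-k_r\tau}$. The population therefore passes from exact memory to vanishing information at

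$$\tau=\frac{L(\Delta\mu_F-f_c)}{k_r}+o(L).$$

## 6 Discussion

The accurate-random transition of [1,2] determines whether a typical polymer resembles its template. The threshold (22) determines whether the template can be recovered from the population. The first is the relevant one when each copy must function by itself. The second applies to an observer who can compare molecules, as in a sequencing experiment.

The quenching condition $\Delta\mu_r>\log m$ removes the spontaneous background, but inexpensive exact readout needs only $\Delta\mu_r>h(x_a)$. Between these values, about $(\log L)/B$ copies suffice among exponentially many random polymers, which is asymptotically the number needed with no background. The assembly energies estimated for DNA in [2] lie in the quenched region, where the two fuel thresholds agree. The difference between them concerns systems in which untemplated polymerization is abundant.

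Our costs count the fuel that maintains the population. They omit the cost of sequencing and decoding, which may involve exponentially many polymers and candidates. The asymptotic formulas also assume fixed specificity, substitution errors only, and copies that do not interact. Whether a chemical network can itself extract the information held in the random phase, and at what additional dissipation, remains open.

## References

[1] A. Genthon, C. D. Modes, F. Jülicher and S. W. Grill, Nonequilibrium transitions in a template copying ensemble, arXiv:2403.05665.

[2] D. G. Hernández, Information-to-energy trade-offs and the optimal alphabet of polymer replication, arXiv:2604.19563.

[3] B. Qureshi, J. M. Poulton and T. E. Ouldridge, Information propagation in far-from-equilibrium molecular templating networks is optimised by pseudo-equilibrium systems with negligible dissipation, arXiv:2404.02791.

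[4] A. Genthon, C. D. Modes, S. W. Grill and F. Jülicher, Efficiency-accuracy trade-off in template copying, arXiv:2612.43711.

[5] Yu. I. Ingster, Some problems of hypothesis testing leading to infinitely divisible distributions, *Math. Methods Statist.* 6, 47 (1997).

[6] D. Donoho and J. Jin, Higher criticism for detecting sparse heterogeneous mixtures, *Ann. Statist.* 32, 962 (2004).

[7] T. T. Cai and Y. Wu, Optimal detection for sparse mixtures, arXiv:1211.2265.

[8] S. Kotekal, Statistical limits of sparse mixture detection, arXiv:2104.02507.

[9] G. Reeves, J. Xu and I. Zadik, The all-or-nothing phenomenon in sparse linear regression, *Proc. Mach. Learn. Res.* 99, 2652 (2019).

[10] J. Niles-Weed and I. Zadik, The all-or-nothing phenomenon in sparse tensor PCA, arXiv:2007.11138.

[11] N. Weinberger and N. Merhav, The DNA storage channel: capacity and error probability bounds, arXiv:2109.12549.

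[12] S. Verdú and T. S. Han, A general formula for channel capacity, *IEEE Trans. Inf. Theory* 40, 1147 (1994).

[13] V. I. Levenshtein, Efficient reconstruction of sequences, *IEEE Trans. Inf. Theory* 47, 2 (2001).

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley (2006), Section 11.9.
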